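\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\hilb}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\renewcommand{\Re}{\operatorname{Re}}
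\renewcommand{\Im}{\operatorname{Im}}

\title{\textbf{On exact controllability of the propagator of a quantum particle in a box by moving walls}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a free quantum particle in a one-dimensional Dirichlet box whose length and center are affine functions of one scalar control. We prove that every unitary operator between the $L^2$ spaces of the initial and the final box is exactly the propagator of a wall motion of any prescribed duration. The motion is continuous, it is smooth except at the final time, and no bound is imposed on its speed. Rigid translations are included; for symmetric dilations the operator has to preserve parity. Under a speed bound, exact controllability in $L^2$ fails. In that case, if the length of the box can vary, we show that the infimum of the times in which the propagator is approximately controllable is the time needed to close the box and reopen it at full speed.
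\end{abstract}

\section{Introduction}

A quantum gate has to act correctly on every input. The object to be controlled is therefore the whole propagator of the Schr\"odinger equation, and one control must serve for all initial states. In finite dimension this problem is settled by the Lie algebra rank condition. In infinite dimension it meets a compactness obstruction: for bilinear systems with bounded interactions, not even one state can be steered exactly to all the others~\cite{BMS}.

The known positive results weaken the requirement in one of two ways. The first is to keep exactness and to treat finitely many regular states. This is done locally in~\cite{BL} and globally, in large time, in~\cite{MN}. Small-time global exact controllability of one state on the circle, with several control fields, was obtained recently in~\cite{BDR,Ner}. The second is to allow an error. Propagators are then approximately controllable in large time under spectral conditions~\cite{BCCS,BCS}, and single states are approximately controllable in small time for certain multi-input systems on tori and Euclidean spaces~\cite{BP1,BP2}.

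Here the control is the position of the walls of a one-dimensional box. Exact transfers between regular neighborhoods of eigenstates were constructed in~\cite{BC} for a rigid box and in~\cite{Bea} for one moving wall. For the rigid box, local controllability with small controls needs a positive time~\cite{Cor}. In dimension at least two, slow deformations of the domain give approximate controllability of states~\cite{DJT}. The closest work, and our starting point, is that of Balmaseda, Lonigro and P\'erez-Pardo~\cite[Theorem~2.9]{BLP}. They let the length and the center of the box depend affinely on a function $f$, and drive a given state close to a given target, with the final box prescribed. Their control time is unspecified, and their $f$ is piecewise linear with bounded slope but has jumps. Rigid translations are outside the scope of their method.

We show that, for the same family of motions, \emph{every unitary operator} compatible with the symmetry of the system is reached \emph{exactly} and \emph{in any time}, cf.\ Theorem~\ref{thm:main}. In particular, states are exactly controllable in the whole of $L^2$. This holds for the rigid box too. The walls move continuously, and smoothly before the final time, but their speed is in general unbounded. This cannot be avoided, as Theorem~\ref{thm:speed} shows. That theorem also describes what remains under the speed bound of~\cite{BLP}: smooth motions control the whole propagator approximately, above an explicit and sharp time threshold. We know of no published result of either kind for the moving box.

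The proof is not based on linearization. A fast wall can launch the part of the wavefunction that it sweeps and catch it again with a chosen phase, and we deduce that it can approximate any unitary operator on the swept layer. Alternating phases with short free evolutions is an idea of~\cite{DN,BP2}. We use it in the weak operator topology, where contractions appear as limits. The main point is then that the propagators of arbitrarily short and small motions are dense in some \emph{open} set of the unitary group. This allows infinitely many corrections to be made in finite time. Other borrowed ideas are credited where they are used.

The results are stated in Section~\ref{sec:main}. Section~\ref{sec:exist} constructs the dynamics and proves the stability estimates. Sections~\ref{sec:exact} and~\ref{sec:speed} contain the proofs of the two theorems, and Section~\ref{sec:concl} lists some questions that remain open.

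\section{Preliminaries and main results}\label{sec:main}

Scalar products are antilinear in the first entry. We write $A^\dag$ for the adjoint of $A$, and $\overline A$ for the operator $\psi\mapsto\overline{A\bar\psi}$. A contraction is an operator of norm at most one. The words \emph{weak} and \emph{strong}, applied to operators, refer to the operator topologies. We use repeatedly that contractions which converge weakly to an isometry converge strongly. The symbol $\Delta$ denotes the nonnegative Dirichlet Laplacian on the fixed interval under consideration.

\subsection{The moving box and its propagator}

Fix $\ell_0>0$, $d_0\in\R$, $\lambda\ge0$ and $\delta\in\R$, with $(\lambda,\delta)\ne(0,0)$. For $a\in J:=\{a\in\R:\ell_0+\lambda a>0\}$, let $\Omega_a$ be the open interval of length $\ell_0+\lambda a$ and center $d_0+\delta a$. We regard $\hilb_a=L^2(\Omega_a)$ as a subspace of $L^2(\R)$. A function $f:[0,T]\to J$ describes a box with length and center
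\[
\ell(t)=\ell_0+\lambda f(t),\qquad d(t)=d_0+\delta f(t),
\]
and the particle obeys
\begin{equation}\label{eq:sigma}\tag{$\Sigma$}
\ii\partial_t\Phi=-\partial_x^2\Phi\ \text{ in }\Omega_{f(t)},\qquad \Phi=0\ \text{ on }\partial\Omega_{f(t)}.
\end{equation}
The box is rigid if $\lambda=0$, it has one fixed wall if $\delta=\pm\lambda/2$, and it dilates symmetrically if $\delta=0$.

\begin{definition}
A \emph{control} is a continuous function $f:[0,T]\to J$. It is \emph{regular} if $[0,T]$ is a finite union of closed intervals on each of which $f$ is $\mathrm C^\infty$. It is \emph{admissible} if it is regular on $[0,T']$ for all $T'<T$.
\end{definition}

Let $\Omega=(-\frac12,\frac12)$ and $\mathcal D=\mathrm H^2(\Omega)\cap\mathrm H^1_0(\Omega)$. As in~\cite{BLP}, we use the unitary maps
\[
W_a:\hilb_a\to L^2(\Omega),\qquad (W_a\Phi)(y)=\sqrt{\ell_0+\lambda a}\;\Phi\bigl((\ell_0+\lambda a)y+d_0+\delta a\bigr).
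\]
A solution of~\eqref{eq:sigma} is called \emph{strong} if $W_{f(t)}\Phi(t)$ is continuous in $\mathcal D$ and piecewise $\mathrm C^1$ in $L^2(\Omega)$. The following statement is proven in Section~\ref{sec:exist}.

\begin{proposition}\label{prop:exist}
\begin{itemize}
\item[(i)] If $f$ is regular, every initial state in $\mathrm H^2\cap\mathrm H^1_0$ gives a unique strong solution. The solution maps extend to a strongly continuous family of unitary operators $U_f(t,s):\hilb_{f(s)}\to\hilb_{f(t)}$.
\item[(ii)] If $f$ is admissible, then $U_f(t,0)$ converges weakly, as $t\uparrow T$, to a contraction $U_f(T,0):\hilb_{f(0)}\to\hilb_{f(T)}$. If this limit is unitary, then $t\mapsto U_f(t,0)\Phi_0$ belongs to $\mathrm C([0,T];L^2(\R))$ for all $\Phi_0\in\hilb_{f(0)}$.
\end{itemize}
\end{proposition}

We call $U_f(T,0)$ the \emph{propagator of $f$}.

\subsection{Controllability of the propagator}

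Let $\Pi$ be the reflection about the center of the box. If $\delta=0$, all propagators commute with $\Pi$. Accordingly, we let $\cG(a,a')$ be the set of all unitary operators $\hilb_a\to\hilb_{a'}$ if $\delta\neq0$, and the set of those that commute with $\Pi$ if $\delta=0$. It carries the strong topology. Our main result says that parity is the only obstruction to exact controllability.

\begin{theorem}\label{thm:main}
Let $a\in J$ and $\ell_1=\ell_0+\lambda a$.
\begin{itemize}
\item[(i)] For all $T>0$ and all $V\in\cG(0,a)$ there is a control $f\in\mathrm C([0,T])\cap\mathrm C^\infty([0,T))$, with $f(0)=0$, $f(T)=a$ and $0<\ell(t)\le\max\{\ell_0,\ell_1\}$ on $[0,T]$, such that
\[
U_f(T,0)=V.
\]
\item[(ii)] For all $\epsilon>0$ there is $T_\epsilon$, independent of $V$, such that for $T\ge T_\epsilon$ this control can be chosen with values within distance $\epsilon$ of the segment joining $0$ and $a$.
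\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:states}
Let $T>0$, $a\in J$, and let $\Phi_0\in\hilb_0$ and $\Phi_1\in\hilb_a$ have the same norm. If $\delta=0$, assume also that their even parts have the same norm. Then there is a control as in Theorem~\ref{thm:main}(i) for which the solution $\Phi\in\mathrm C([0,T];L^2(\R))$ of~\eqref{eq:sigma} with $\Phi(0)=\Phi_0$ satisfies $\Phi(T)=\Phi_1$.
\end{corollary}
\begin{proof}
Some $V\in\cG(0,a)$ maps $\Phi_0$ to $\Phi_1$.
\end{proof}

The second result concerns walls of bounded speed.

\begin{theorem}\label{thm:speed}
Let $a\in J$, $\ell_1=\ell_0+\lambda a$, $r>0$, and
\[
T_*=\frac{\ell_0+\ell_1}{\lambda r}\qquad(T_*=\infty\text{ if }\lambda=0).
\]
Consider controls with $f(0)=0$ and $f(T)=a$.
\begin{itemize}
\item[(i)] If $T>T_*$, the propagators of the controls $f\in\mathrm C^\infty([0,T])$ with $|\dot f|<r$ and $\ell(t)\le\max\{\ell_0,\ell_1\}$ are dense in $\cG(0,a)$. If $\lambda=0$, the union of these sets over all $T>0$ is dense.
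\item[(ii)] If $T<T_*$ and $\Phi_0\in\hilb_0$, the states $U_f(T,0)\Phi_0$, with $f$ admissible and $|\dot f|\le r$ a.e., form a relatively compact subset of $\hilb_a$.
\item[(iii)] For $\Phi_0\in\hilb_0$, the states $U_f(T,0)\Phi_0$, with $T>0$ arbitrary and $f$ admissible and Lipschitz, lie in a countable union of compact subsets of $\hilb_a$.
\end{itemize}
\end{theorem}

These statements compare with~\cite[Theorem~2.9]{BLP} as follows.
\begin{itemize}
\item Theorem~\ref{thm:speed}(i) with $\lambda=1$ gives the approximate transfers of that theorem under the same bounds. Indeed $|\dot f|<r$, and $|f|<\ell_0$ whenever the final value $a$ allows it. In addition, the control is smooth, it steers any finite family of states at once, and the time depends neither on the states nor on the accuracy. By~(ii), $T_*$ cannot be lowered.
\item Theorem~\ref{thm:main} removes both the error and the time threshold. By Theorem~\ref{thm:speed}(iii) and Baire's theorem, even Corollary~\ref{cor:states} would be false for Lipschitz controls.
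\item For $\delta=0$ the two parity sectors are controlled independently by the same motion, so the states need not have definite parity.
\end{itemize}

We prove Theorem~\ref{thm:main} in four steps:
\begin{itemize}
\item[(a)] fast motions approximate all phase multiplications on a layer next to the wall;
\item[(b)] phases and free evolution give all unitary operators on that layer;
\item[(c)] these generate an open set of propagators in short time, and all propagators in a fixed longer time, up to closure;
\item[(d)] an infinite concatenation of ever smaller motions removes the error.
\end{itemize}

\section{Well-posedness and stability estimates}\label{sec:exist}

Put $b(y)=\lambda y+\delta$ and $\mu(y)=\frac{\lambda}{4}y^2+\frac\delta2y$. In terms of $\Psi(t)=W_{f(t)}\Phi(t)$, system~\eqref{eq:sigma} reads
\begin{equation}\label{eq:fixed}
\dot\Psi=\frac{\ii}{\ell^2}\Psi''+\frac{\dot f}{\ell}\Bigl(b\Psi'+\frac\lambda2\Psi\Bigr).
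\end{equation}
On an interval where $f$ is smooth we make a classical change of gauge, cf.~\cite{MBFF,Bea,BC}:
\begin{equation}\label{eq:gauge}
\Psi=\e^{\ii\theta}\psi,\qquad\theta(t,y)=\ell(t)\dot f(t)\mu(y)+\frac{\delta^2}{4}\int_0^t\dot f^2 .
\end{equation}
Since $b=2\mu'$ and $b^2=4\lambda\mu+\delta^2$, Eq.~\eqref{eq:fixed} becomes
\begin{equation}\label{eq:bilinear}
\ii\dot\psi=\ell^{-2}\Delta\psi+\ell\ddot f\mu\psi .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
(i) Multiplication by $\mu$ is bounded on $\mathcal D$ and symmetric on $L^2(\Omega)$, and $\e^{\ii\theta}$ preserves $\mathcal D$. The Dyson series therefore solves~\eqref{eq:bilinear} in both spaces and defines a unitary evolution. We compose these evolutions over the smooth pieces of $f$.

(ii) Let $\Phi(t)=U_f(t,0)\Phi_0$ and $\chi\in\mathrm C^\infty_c(\Omega_{f(T)})$. For $t$ near $T$ the support of $\chi$ lies in $\Omega_{f(t)}$, so $|\frac{\dd}{\dd t}\langle\chi,\Phi(t)\rangle|\le\|\chi''\|\|\Phi_0\|$. If instead $\chi$ is supported outside $\overline{\Omega_{f(T)}}$, then $\langle\chi,\Phi(t)\rangle=0$ for $t$ near $T$. Hence $\Phi(t)$ has a weak limit in $\hilb_{f(T)}$. If the limit has norm $\|\Phi_0\|$, the convergence holds in norm.
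\end{proof}

\begin{remark}\label{rem:sym}
The moving-wall equation is invariant under translations and reflections of the $x$ axis, and under the scaling $(t,x)\mapsto(L^2t,Lx)$. It is also reversible: if a regular control maps $\Phi_0$ to $\Phi_1$, then the same control run backwards maps $\overline{\Phi_1}$ to $\overline{\Phi_0}$.
\end{remark}

\begin{lemma}\label{lem:stab}
Let $f$ be a regular control on $[0,T]$.
\begin{itemize}
\item[(a)] If $\Theta\in\mathrm C^\infty([0,T]\times\R)$ vanishes on the walls, then, restricting $\Theta(t)$ to the box,
\[
\|U_f(T,0)\Theta(0)-\Theta(T)\|\le\int_0^T\|(\ii\partial_t+\partial_x^2)\Theta(t)\|_{L^2(\Omega_{f(t)})}\,\dd t.
\]
\item[(b)] If $\chi\in\mathrm C_c^\infty(\Omega_{f(t)})$ for all $t$, then $\|U_f(T,0)\chi-\chi\|\le T\|\chi''\|$.
\item[(c)] There are $f_n\in\mathrm C^\infty([0,T])$ with values in $f([0,T])$, equal to $f(0)$ near $0$ and to $f(T)$ near $T$, such that $\sup|\dot f_n|\le(1+\frac1n)\sup|\dot f|$ and $U_{f_n}(T,0)\to U_f(T,0)$ strongly.
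\end{itemize}
\end{lemma}
\begin{proof}
Part (a) is Duhamel's formula, and (b) is the case $\Theta=\chi$. For (c), extend $f$ by constants, compose it with the affine map of slope $1+\frac1n$ that fixes $T/2$, and mollify at a small enough scale. This gives $f_n\to f$ in $W^{1,1}(0,T)$ with the stated bounds. A strong solution of~\eqref{eq:fixed} for $f$ is bounded in $\mathcal D$. It therefore solves the equation for $f_n$ up to a remainder of size $O(\|f_n-f\|_{W^{1,1}})$ in $L^1(0,T;L^2)$. We conclude by Duhamel's formula and density.
\end{proof}

The next estimate does not involve the acceleration of the walls. It uses the multiplier familiar from boundary control~\cite{Mac}.

\begin{lemma}\label{lem:compact}
Let $a\in J$, $N\ge1$ and $\Phi_0\in\hilb_0$. Consider the admissible controls from $0$ to $a$ for which $T$, $|\dot f|$, $\ell$ and $1/\ell$ are bounded by $N$. The corresponding states $U_f(T,0)\Phi_0$ form a relatively compact subset of $\hilb_a$.
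\end{lemma}
\begin{proof}
The propagators are contractions, so it suffices to prove total boundedness when $W_0\Phi_0\in\mathcal D$ and $\|\Phi_0\|=1$. For $t<T$ set
\[
E=\|\Psi'\|^2,\qquad M=\langle\Psi,-\ii(y\Psi'+\tfrac12\Psi)\rangle=\Im\langle\Psi,y\Psi'\rangle,\qquad B=|\Psi'(\tfrac12)|^2+|\Psi'(-\tfrac12)|^2 .
\]
We have $\dot E=-2\Re\langle\Psi'',\dot\Psi\rangle$ and $\dot M=2\Re\langle\dot\Psi,-\ii(y\Psi'+\frac12\Psi)\rangle$. Using~\eqref{eq:fixed}, integration by parts and Poincar\'e's inequality, we get
\[
\dot E=\frac{\dot f}{\ell}\Bigl(2\lambda E-\bigl[b|\Psi'|^2\bigr]_{-1/2}^{1/2}\Bigr),\qquad \dot M=-\frac{B}{2\ell^2}+O(E).
\]
Thus $\dot E\le C_1E-C_2\dot M$, with constants that depend only on $N,\lambda,\delta$. We integrate and use $|M|\le\sqrt E/2$. Gronwall's lemma then bounds $E$ on $[0,T)$, uniformly in $f$. The bound passes to the weak limit at $T$, and $\mathrm H^1_0(\Omega_a)$ embeds compactly in $\hilb_a$.
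\end{proof}

\section{Proving exact controllability}\label{sec:exact}

In the first three steps we fix one box $\Omega_{a'}$, of length $L$, and study motions that start and end there. After a translation and possibly a reflection, this box is $(0,L)$ and its left wall is at least as fast as its right wall. The moving box then takes the form
\[
\bigl(g(t),\,L-\kappa g(t)\bigr),\qquad \kappa\in[-1,1],
\]
where $g$ is a fixed nonzero multiple of $f-a'$. Here $\kappa=1$ if and only if $\delta=0$, and $\kappa=-1$ if and only if $\lambda=0$. We write $\hilb=L^2(0,L)$ and $\cG=\cG(a',a')$. Let
\begin{equation}\label{eq:eta}
0<\eta\le c_\kappa L,\qquad\text{where}\quad c_{-1}=1,\quad c_1=\tfrac1{10},\quad c_\kappa=\tfrac{1-\kappa}{10}\ \text{ for }|\kappa|<1 .
\end{equation}
The \emph{layer} is $\omega=(0,\eta)$ if $\kappa<1$, and $\omega=(0,\eta)\cup(L-\eta,L)$ if $\kappa=1$.

\begin{definition}
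A \emph{loop} of duration $\tau$ is a regular $g:[0,\tau]\to[0,\eta]$ with $g(0)=g(\tau)=0$. We denote by $\cU(\eta,\tau)\subset\cG$ the set of propagators of the smooth loops of duration $\tau$ that vanish near $0$ and $\tau$. For $\tau\ge0$, we denote by $\cW(\tau)$ the set of weak limits of sequences of propagators of loops whose durations tend to $\tau$.
\end{definition}

A loop never makes the box longer than $L$. On contractions, the weak topology is compact and metrizable and multiplication is separately continuous. By a diagonal argument, if $A_n\in\cW(\tau_n)$ converges weakly to $A$ and $\tau_n\to\tau$, then $A\in\cW(\tau)$. Concatenating loops and passing to the limit in one factor at a time, we also obtain
\begin{equation}\label{eq:semigroup}
\cW(\tau)\cW(\tau')\subset\cW(\tau+\tau'),\qquad \e^{-\ii\tau\Delta}\in\cW(\tau).
\end{equation}
In particular, $\cW(0)$ is a weakly closed semigroup.

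\subsection{Step one: phases on the layer}

\begin{proposition}\label{prop:phase}
Let $u$ be measurable, with $|u|=1$ on $(0,L)$ and $u=1$ outside $\omega$. If $\kappa=1$, assume that $\Pi u=u$. Then multiplication by $u$ belongs to $\cW(0)$.

If $\kappa=1$, then $\cW(0)$ also contains the operator that acts as $\Pi$ on the functions supported within distance $\eta/2$ of the walls, and as the identity on their orthogonal complement.
\end{proposition}

\begin{proof}
Fix $0<\beta\le\eta$ and put $L'=L-(1+\kappa)\beta$. By~\eqref{eq:eta} we have $(2+\kappa)\beta\le L$, that is, $\beta\le L'$. Consider the loop in which $g$ grows from $0$ to $\beta$ at a large speed $v$ (the \emph{push}), stays equal to $\beta$ for a time $t_1$ (the \emph{hold}), and returns to $0$ at speed $v$ (the \emph{release}). During the hold we use the coordinate $z=x-\beta\in(0,L')$. Let $\psi\in\mathrm C_c^\infty(0,\beta)$ and $(R\psi)(x)=\psi(\beta-x)$. Errors are measured in $L^2$, with constants that may depend on the test function.

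For the push we apply Lemma~\ref{lem:stab}(a) to
\[
\Theta(t,x)=\psi(x)-\e^{\ii(vx-v^2t)}\psi(2vt-x),\qquad 0\le t\le\beta/v .
\]
This function vanishes at $x=vt$. It vanishes at $x=L-\kappa vt$ because $(2+\kappa)\beta\le L$. Moreover, $(\ii\partial_t+\partial_x^2)\Theta$ is the same expression with $\psi''$ in place of $\psi$. This gives the first of the following relations, and the second follows by time reversal:
\begin{equation}\label{eq:push}
\begin{aligned}
\text{push:}&\quad\psi\ \longmapsto\ -\e^{\ii vz}(R\psi)(z)+O(1/v),\\
\text{release:}&\quad\e^{-\ii vz}\psi(z)\ \longmapsto\ -R\psi+O(1/v).
\end{aligned}
\end{equation}
For the hold we restart the clock, put $F(t,z)=-\e^{\ii(vz-v^2t)}(R\psi)(z-2vt)$, and use the sum of images
\begin{equation}\label{eq:images}
\sum_{k\in\mathbb Z}\bigl[F(t,z+2kL')-F(t,2kL'-z)\bigr].
\end{equation}
It vanishes at $z=0$ and $z=L'$. By Lemma~\ref{lem:stab}(a) it differs by $O(t)$ from the solution starting at $F(0,\cdot)$. Choose
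\begin{equation}\label{eq:t1}
2vt_1=2nL'-\beta,\qquad n\in\{1,2,\dots\}.
\end{equation}
At time $t_1$ the only term of~\eqref{eq:images} that is nonzero on $(0,L')$ is
\[
-F(t_1,2nL'-z)=\e^{\ii v(nL'+\beta/2)}\e^{-\ii vz}\psi(z).
\]
The loop therefore has duration $O(n/v)$, and its propagator $U$ satisfies
\begin{equation}\label{eq:flip}
U\psi=-\e^{\ii v(nL'+\beta/2)}R\psi+O(n/v).
\end{equation}
By Lemma~\ref{lem:stab}(b), $U\chi=\chi+O(n/v)$ for $\chi\in\mathrm C^\infty_c(\beta,L-\max\{\kappa,0\}\beta)$.

We claim that, for all $\vartheta\in[0,2\pi]$, the set $\cW(0)$ contains the multiplication by the function that equals $\e^{\ii\vartheta}$ on $(0,\beta)$, and on $(L-\beta,L)$ if $\kappa=1$, and equals $1$ elsewhere.

\emph{Case $\kappa\le0$.} Take $n=1$ and let $v\to\infty$ along a suitable sequence. By~\eqref{eq:flip}, $\zeta R\oplus I\in\cW(0)$ whenever $|\zeta|=1$. The product of two such operators gives the claim.

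\emph{Case $\kappa=1$.} Since $U$ commutes with $\Pi$, the same argument applies to both ends at once and gives the claim. Now choose $2vt_1=L'-\beta$ instead of~\eqref{eq:t1}. With $z'=L'-z$, the surviving term of~\eqref{eq:images} is $-\e^{\ii v(L'+\beta)/2}\e^{-\ii vz'}\psi(z')$. By the mirror image of~\eqref{eq:push}, the release turns it into $\e^{\ii v(L'+\beta)/2}\Pi R\psi+O(1/v)$. Let $v\to\infty$ with this phase equal to $1$, and compose with the limit of~\eqref{eq:flip} that maps $\psi$ to $R\psi$. For $\beta=\eta/2$ we obtain the second assertion of the proposition.

\emph{Case $0<\kappa<1$.} The right wall now launches a packet too. For a test function $\chi$ on $(L-\kappa\beta,L)$, the mirror images of~\eqref{eq:push} and~\eqref{eq:images} hold with $(\kappa v,\kappa\beta)$ in place of $(v,\beta)$. Keep~\eqref{eq:t1} and write $\kappa n=m+\epsilon$ with $m\in\mathbb Z$. During the hold this packet travels the distance $2mL'-\kappa\beta+2\epsilon L'$. Hence, for small $\epsilon$,
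\[
U\chi=\zeta'R'\chi+O(|\epsilon|)+O(n/v),
\]
where $R'$ is the reflection of $(L-\kappa\beta,L)$ and the phase $\zeta'$ does not depend on $\chi$. By Dirichlet's approximation theorem there is a sequence of pairs $(n,v)$ along which $\epsilon\to0$, $n/v\to0$ and both phases converge. We get an operator
\[
A=\zeta R\oplus I\oplus\zeta'R'\in\cW(0),\qquad|\zeta|=|\zeta'|=1 .
\]
A subsequence of $A^{2j}$ tends to $I$, so $A^{-1}\in\cW(0)$ as well.

We now modify the hold so as to change the phase of the left packet only. Put $\sigma=2vt$. By~\eqref{eq:eta} we have $3\beta<L'$ and $\kappa(L'+3\beta)<L'$. Therefore the window
\[
L'-3\beta\le\sigma\le L'+2\beta
\]
lies within the hold, and during this window the right packet stays supported inside $(0,L')$. Let $0\le\Lambda\le1$ be continuous, piecewise linear, supported in the window, and equal to $1$ on $[L'-2\beta,L'+\beta]$. Replace $g=\beta$ by
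\[
g=\beta-h\Lambda(\sigma),\qquad h=\frac{\vartheta}{2\kappa v},
\]
with $v$ so large that $2h<\beta$. The walls move outwards, to $z=-h\Lambda$ and $z=L'+\kappa h\Lambda$. The approximate solutions used for the right packet and for the middle region thus remain valid. For the left packet we use, during the window,
\[
\Theta(t,z)=F(t,z)-F(t,2L'+2\kappa h-z).
\]
Since $F(t,\cdot)$ is supported in $(\sigma,\sigma+\beta)$, both terms vanish at the left wall. They cancel at the right wall when $\Lambda=1$, and both vanish there otherwise. On $(0,L')$, the function $\Theta$ equals~\eqref{eq:images} at the start of the window. At the end of the window it equals $\e^{2\ii\kappa hv}=\e^{\ii\vartheta}$ times~\eqref{eq:images}, up to $O(h)$. Along the same sequence $(n,v)$, the modified propagators therefore converge to $\e^{\ii\vartheta}\zeta R\oplus I\oplus\zeta'R'$. Multiplying by $A^{-1}$ proves the claim.

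Products over different values of $\beta$ and $\vartheta$ give all step functions $u$. The general case follows by bounded almost everywhere convergence.
\end{proof}

\subsection{Step two: unitary operators on the layer}

We use the phases as lenses. A mask placed at the focus between two lenses acts as a Fourier multiplier, which is the principle of spatial filtering in optics~\cite{Goo}.

\begin{proposition}\label{prop:local}
Every $V\in\cG$ that acts as the identity on $L^2((0,L)\setminus\omega)$ belongs to $\cW(0)$.
\end{proposition}

\begin{proof}
Given a contraction $B$ on $L^2(0,\eta)$, let $\iota(B)$ act as $B$ on $L^2(0,\eta)$, as $\Pi B\Pi$ on $L^2(L-\eta,L)$ if $\kappa=1$, and as the identity outside $\omega$. Then $\mathcal S=\{B:\iota(B)\in\cW(0)\}$ is a weakly closed semigroup. By Proposition~\ref{prop:phase} it contains all multiplications by functions of modulus one.

\emph{Fourier multipliers.} Put $y=x-\eta/2$ and $p=-\ii\partial_y$, and let $\hat\psi$ be the unitary Fourier transform in $y$. Let $m:\R\to\mathbb C$ be measurable with $|m|=1$, and let $B_m$ be the compression of $m(p)$ to $L^2(0,\eta)$. Define
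\[
Q_t=\iota\bigl(\e^{-\ii y^2/4t}\bigr),\qquad M_t=\iota\bigl(\ii\,\e^{-\ii y^2/2t}m(y/2t)\bigr),\qquad A_t=Q_t\e^{-\ii t\Delta}M_t\e^{-\ii t\Delta}Q_t .
\]
By~\eqref{eq:semigroup}, $A_t\in\cW(2t)$. For $\psi\in\mathrm C^\infty_c(0,\eta)$, the free evolution of $Q_t\psi$ on the line at time $t$ is
\begin{equation}\label{eq:focus}
(2\ii t)^{-1/2}\e^{\ii y^2/4t}\hat\psi(y/2t).
\end{equation}
The Dirichlet evolution is obtained by adding the images of~\eqref{eq:focus}. Their sum tends to zero in $L^2(0,L)$ as $t\to0$, because $\hat\psi$ is a Schwartz function and $\eta/2$ is an interior point. Since $\e^{-\ii t\Delta}$ equals its own transpose, for $\chi,\psi\in\mathrm C_c^\infty(0,\eta)$ we find
\[
\langle\chi,A_t\psi\rangle=\int_0^L(\e^{-\ii t\Delta}Q_t\bar\chi)\,M_t\,(\e^{-\ii t\Delta}Q_t\psi)\,\dd x\ \longrightarrow\ \int_\R\overline{\hat\chi(-\xi)}\,m(\xi)\hat\psi(\xi)\,\dd\xi=\langle\chi,RB_m\psi\rangle,
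\]
where $R$ is now the reflection of $(0,\eta)$. If $\kappa=1$, the matrix elements between the two components of $\omega$ tend to zero, since the two foci are different. On functions supported outside $\omega$, both $A_t$ and $A_t^\dag$ tend to the identity. Thus $A_t\to\iota(RB_m)$ weakly, and $RB_m\in\mathcal S$. The choice $m=1$ gives $R\in\mathcal S$. Hence $B_m\in\mathcal S$.

\emph{Rank-one generators.} Take a real even function in $\mathrm C_c^\infty(\R)$ that equals $1$ on $[-\eta,\eta]$. Convolution with it is an operator $\phi(p)$ with $\phi$ real and bounded. Its compression to $L^2(0,\eta)$ is $\kb{1}{1}$. Taking $m=\e^{\ii s\phi}$, $s\in\R$, we obtain for every function $u$ of modulus one
\[
\mathcal S\ni uB_m\bar u=I+\ii s\kb uu+O(s^2),
\]
in operator norm and uniformly in $u$. Every measurable $w$ with $|w|\le1$ is a weak $L^2$ limit of such functions: write $w=\e^{\ii\alpha}\cos\gamma$ and take $u_n=\exp\bigl(\ii\alpha+\ii\gamma\operatorname{sign}\sin(nx)\bigr)$. By weak compactness, $\mathcal S$ contains an operator $C_s=I+\ii s\kb ww+O(s^2)$. It therefore contains
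\[
\e^{\ii s\kb ww}=\lim_{n\to\infty}(C_{s/n})^n .
\]
By scaling and density this holds for all $w\in L^2(0,\eta)$. By the spectral theorem, products of these operators give all unitary operators that differ from $I$ by an operator of finite rank. The latter are strongly dense in the unitary group. So $\mathcal S$ contains all unitary operators, which settles the case $\kappa<1$.

\emph{Two parity sectors.} Let $\kappa=1$. Identify both the even and the odd part of $L^2(\omega)$ with $L^2(0,\eta)$. We must show that every pair $(B_+,B_-)$ of unitary operators lies in $\cW(0)$. We already have the pairs $(B,B)$. Proposition~\ref{prop:phase} gives $(I,N)$, where $N=-1$ on $(0,\eta/2)$ and $N=1$ on $(\eta/2,\eta)$. By conjugation we get $(I,N')$ for every self-adjoint unitary $N'$ whose two eigenspaces are infinite-dimensional. Let $w,w'$ be orthonormal. Choose two such operators that agree on $\{w,w'\}^\perp$ and act on the span of $w,w'$ as
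\[
\begin{pmatrix}0&\e^{\ii s}\\ \e^{-\ii s}&0\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
Their product multiplies $w$ by $\e^{\ii s}$, multiplies $w'$ by $\e^{-\ii s}$, and fixes $\{w,w'\}^\perp$. Letting $w'$ tend weakly to zero gives $(I,\e^{\ii s\kb ww})\in\cW(0)$. As before, $(I,B)\in\cW(0)$ for all unitary $B$, and the result follows.
\end{proof}

\subsection{Step three: an open set of propagators}

This subsection proves the following statement.

\begin{proposition}\label{prop:open}
Let $\eta$ satisfy~\eqref{eq:eta}.
\begin{itemize}
\item[(a)] For every $\tau>0$, the closure of $\cU(\eta,\tau)$ in $\cG$ has nonempty interior.
\item[(b)] For all sufficiently large $\tau$, the set $\cU(\eta,\tau)$ is dense in $\cG$.
\item[(c)] If $\kappa=-1$, then $\cU(L,\tau)$ is dense in $\cG$ for every $\tau>0$.
\end{itemize}
\end{proposition}

The idea is to use the layer as a memory, in which part of the wavefunction is stored and from which it is later recovered. This replaces unitarity by a convex constraint.

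By a \emph{sector} $\cK$ we mean $\hilb$ if $\kappa<1$, and either parity subspace if $\kappa=1$. Thus $\cG$ is the product of the unitary groups of the sectors. Let $P$ be the multiplication by the indicator function of $\omega$, and let $P(t)=\e^{\ii t\Delta}P\e^{-\ii t\Delta}$. The operators $\Delta$ and $P$, and complex conjugation, preserve each sector.

\begin{definition}
A \emph{passive path} in $\cK$ is a family of contractions $X(t)$ on $\cK$, $0\le t\le\tau$, that solves
\begin{equation}\label{eq:passive}
\dot X=-\ii\Delta X+PB(t)
\end{equation}
in the mild sense, for some bounded, piecewise strongly continuous family $B(t)$ of operators on $\cK$. We then write $X(0)\xrightarrow{\tau}X(\tau)$.
\end{definition}

In terms of $Z(t)=\e^{\ii t\Delta}X(t)$, Eq.~\eqref{eq:passive} says that $\dot Z$ is $P(t)$ times such a family. Passive paths can be concatenated, combined convexly, and multiplied on the right by a fixed contraction. Moreover, $\overline{X(\tau-t)}$ is again a passive path. Hence $A\xrightarrow{\tau}A'$ implies $\overline{A'}\xrightarrow{\tau}\overline A$.

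\begin{lemma}\label{lem:track}
Let $V\in\cG$, and suppose that $I\xrightarrow{\tau}V|_{\cK}$ in each sector $\cK$. Then $V\in\cW(\tau)$.
\end{lemma}

\begin{proof}
Let $K(t)$ be a piecewise norm continuous family of bounded self-adjoint operators that preserve the sectors and satisfy $K=PKP$. The propagator of $\Delta+K(t)$ over $[0,\tau]$ belongs to $\cW(\tau)$. For piecewise constant $K$ this follows from Proposition~\ref{prop:local}, Eq.~\eqref{eq:semigroup} and Trotter's product formula. The general case follows by approximating $K$ in $L^1(0,\tau)$. It therefore suffices to find, in each sector, a family $K$ whose propagator is close to $V$ on a given finite-dimensional subspace $\cF\subset\cK$.

Let $X(t):\cF\to\cK$ be the restriction of the passive path. Choose an isometry $E:\cF\to\cK\cap\mathrm C^\infty_c(\omega)$ whose range is orthogonal to $\cF+V\cF$. Given $0<c<1$, we complete $X$ to an isometry with a defect operator, as in dilation theory:
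\[
N=c(I-EE^\dag)X,\qquad D=(I-N^\dag N)^{1/2},\qquad Y=N+ED .
\]
Then $Y^\dag Y=I$ and $D\ge\sqrt{1-c^2}$. For $\psi\in\cF$,
\begin{equation}\label{eq:ends}
Y(0)\psi=c\psi+\sqrt{1-c^2}\,E\psi,\qquad Y(\tau)\psi=cV\psi+\sqrt{1-c^2}\,E\psi .
\end{equation}
The matrices $X^\dag X$ and $E^\dag X$ are continuous and piecewise $\mathrm C^1$, the second because $E$ takes values in the domain of $\Delta$. The same then holds for $D$ and for $M=D-cE^\dag X$. Since $Y=cX+EM$, we have, in the mild sense,
\[
\ii\dot Y=\Delta Y+Q,\qquad Q=\ii\bigl(cPB|_{\cF}+\ii\Delta EM+E\dot M\bigr)=PQ .
\]
Differentiating $Y^\dag Y=I$ in the interaction picture gives $Q^\dag Y=Y^\dag Q$. The operator $A=D^{-1}E^\dag$ satisfies $AY=I$ and $AP=A$. It follows that
\[
K=QA+A^\dag Q^\dag-A^\dag(Y^\dag Q)A
\]
is self-adjoint and piecewise norm continuous, with $K=PKP$ and $KY=Q$. Thus the propagator of $\Delta+K(t)$ maps $Y(0)$ to $Y(\tau)$. By~\eqref{eq:ends}, it differs from $V$ on $\cF$ by at most $2(1-c+\sqrt{1-c^2})$ in norm. We let $c\to1$.
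\end{proof}

The second part of the next lemma is the classical internal observability of the Schr\"odinger equation on an interval, see e.g.~\cite{TW}. We include a proof because we also need the first part.

\begin{lemma}\label{lem:gram}
For $s<t$ let $G(s,t)=\int_s^tP(t')\,\dd t'$. Then $G(s,t)-(t-s)\frac{|\omega|}{L}I$ is compact, and $G(s,t)$ is positive with a bounded inverse.
\end{lemma}
\begin{proof}
Consider the matrix of $G(s,t)$ in the basis $\sqrt{2/L}\sin(j\pi x/L)$. Its diagonal entries tend to $(t-s)|\omega|/L$. Its off-diagonal entries are $O(|j^2-k^2|^{-1})$, hence square summable. This proves the first assertion, and it remains to prove injectivity.

If $G(s,t)\psi=0$, then $P\e^{-\ii z\Delta}\psi=0$ for $z\in(s,t)$. This function of $z$ is holomorphic in the lower half-plane and continuous up to the real axis, so it vanishes identically. If $\psi\ne0$, take $z=-\ii\xi$ and let $\xi\to+\infty$. We find that the lowest eigenfunction occurring in $\psi$ vanishes on $\omega$, which is impossible.
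\end{proof}

\begin{lemma}\label{lem:bridge}
Fix a sector and $\tau>0$. There are a unitary operator $U_*$, an operator $S_0$ and a number $\rho>0$ with the following properties.
\begin{itemize}
\item[(a)] $I\xrightarrow{\tau/2}S_0$ and $\|S_0\|<1$.
\item[(b)] If $I\xrightarrow{s}S$, and $V$ is unitary with $\|U_*S-\overline SV\|\le\rho$, then $I\xrightarrow{2s+\tau}V$.
\end{itemize}
\end{lemma}

\begin{proof}
We construct a passive path that is unitary at both ends and strictly contractive in the middle. Write $G=G(0,\tau)$ and $G_t=G(0,t)$, and put
\[
\Gamma(t)=G_t-G_tG^{-1}G_t .
\]
This expression is borrowed from the covariance of a Gaussian bridge, cf.~\cite{CG}. It vanishes at $t=0$ and $t=\tau$, and it equals $(G(0,t)^{-1}+G(t,\tau)^{-1})^{-1}$ in between. Hence $0\le\Gamma\le\tau$. By Lemma~\ref{lem:gram}, $\Gamma$ is bounded below by a positive constant on $[\tau/3,2\tau/3]$.

The operator $M=I-\Gamma/(2\tau)$ satisfies $\frac12\le M\le1$ and
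\[
\dot M=CM+MC^\dag,\qquad C(t)=\frac1{2\tau}P(t)\Bigl(G^{-1}G_t-\frac12I\Bigr)M(t)^{-1},
\]
where $C$ and $C^\dag$ are strongly continuous. Let $\dot Z=CZ$ with $Z(0)=I$. Then $ZZ^\dag$ solves the same linear equation as $M$, so $ZZ^\dag=M$. Thus $\e^{-\ii t\Delta}Z(t)$ is a passive path, and $\|Z(t)\|\le q<1$ on $[\tau/3,2\tau/3]$. As the solution of a linear equation starting at $I$, the operator $Z(\tau)$ is invertible. Since $M(\tau)=I$, it is unitary. Set
\[
S_0=\e^{-\ii\tau\Delta/2}Z(\tau/2),\qquad U_*=\e^{-\ii\tau\Delta}Z(\tau),\qquad\rho=\frac{1-q}{\tau\|G(\tau/3,2\tau/3)^{-1}\|}.
\]
Then (a) holds.

For (b), let $S'=U_*^\dag\overline SV$. It is a contraction with $\|S'-S\|\le\rho$. In the interaction picture, consider the path that equals $Z(t)S$ on the first third of $[0,\tau]$, equals $Z(t)S'$ on the last third, and equals
\[
Z(t)S+G(\tau/3,t)\,G(\tau/3,2\tau/3)^{-1}Z(2\tau/3)(S'-S)
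\]
on the middle third. It is continuous and satisfies~\eqref{eq:passive}. Its norm is at most $1$ by the choice of $\rho$. Hence $S\xrightarrow{\tau}\overline SV$. Reversing the path $I\xrightarrow{s}S$ and multiplying it on the right by $V$ gives the last arrow in
\[
I\xrightarrow{\ s\ }S\xrightarrow{\ \tau\ }\overline SV\xrightarrow{\ s\ }V .\qedhere
\]
\end{proof}

The condition in Lemma~\ref{lem:bridge}(b) involves the operator norm. To satisfy it on a strongly open set of operators $V$, we need $S$ to be nearly compact.

\begin{lemma}\label{lem:absorb}
Fix a sector and $\tau>0$. There are operators $S_n$ and compact operators $K_n$ such that $I\xrightarrow{\tau}S_n$, $\|S_n-K_n\|\le1/n$, and $S_n\to\e^{-\ii\tau\Delta}$ weakly.
\end{lemma}

\begin{proof}
Let $\omega_n$ and $P_n$ be defined like $\omega$ and $P$, with $\eta/n$ in place of $\eta$. Put $m_n=|\omega_n|/L$ and $t_n=\tau/n$, and choose $\gamma_n>0$ with $\e^{-\gamma_nm_nt_n}\le1/n$. Since $PP_n=P_n$, the damped evolution $X_n(t)=\e^{-t(\ii\Delta+\gamma_nP_n)}$ is a passive path. We continue it freely after time $t_n$ and set $S_n=\e^{-\ii(\tau-t_n)\Delta}X_n(t_n)$.

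If $\chi\in\cK\cap\mathrm C^\infty_c(0,L)$, then $P_n\chi=0$ for large $n$, and therefore $|\frac{\dd}{\dd t}\langle\chi,X_n(t)\psi\rangle|\le\|\chi''\|\|\psi\|$. Hence $X_n(t_n)\to I$ and $S_n\to\e^{-\ii\tau\Delta}$ weakly.

By Lemma~\ref{lem:gram} applied to $\omega_n$, the operator $A(t)=\int_0^t(P_n(s)-m_n)\,\dd s$ is compact. The family $Y(t)=\e^{\gamma_nm_nt}\e^{\ii t\Delta}X_n(t)$ solves $\dot Y=-\gamma_n\dot AY$. Integrating by parts,
\[
Y(t)-I=-\gamma_nA(t)Y(t)+\gamma_n\int_0^tA(s)\dot Y(s)\,\dd s .
\]
By dominated convergence, the right-hand side maps weakly null sequences to norm null sequences, so it is compact. Thus $K_n=S_n-\e^{-\gamma_nm_nt_n}\e^{-\ii\tau\Delta}$ is compact.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:open}]
Let $V\in\cG\cap\cW(\tau)$ and $\tau'>\tau$. We prolong the approximating loops by zero up to time $\tau'$ and smooth them by Lemma~\ref{lem:stab}(c). This shows that $\e^{-\ii(\tau'-\tau)\Delta}V$ lies in the closure of $\cU(\eta,\tau')$. It is therefore enough to work with the sets $\cW(\tau)$. In particular, (c) follows from Proposition~\ref{prop:local}, since in that case $\omega=(0,L)$.

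(b) Apply Lemma~\ref{lem:bridge} with $\tau=1$, and choose $k$ such that $\|S_0\|^k\le\rho/2$ in each sector. Right multiplication gives $S_0^j\xrightarrow{1/2}S_0^{j+1}$, so $I\xrightarrow{k/2}S:=S_0^k$. The inequality in Lemma~\ref{lem:bridge}(b) then holds for every unitary $V$. By Lemma~\ref{lem:track}, $\cG\subset\cW(k+1)$.

(a) Fix a sector and $\tau>0$. Take $U_*$ and $\rho$ from Lemma~\ref{lem:bridge}, take $S_n$ and $K_n$ from Lemma~\ref{lem:absorb}, and put $V_*=\e^{-\ii\tau\Delta}U_*\e^{-\ii\tau\Delta}$. The compact operators $U_*K_n-\overline{K_n}V_*$ are uniformly bounded and converge weakly to
\[
U_*\e^{-\ii\tau\Delta}-\e^{\ii\tau\Delta}V_*=0 .
\]
We now argue as in the construction of quasicentral approximate units~\cite{Arv}. The dual of the space of compact operators is the trace class, so this sequence tends to zero also in the weak topology of that Banach space. By Mazur's theorem, convex combinations of any of its tails have arbitrarily small norm. Using the same weights for $S_n$ and $K_n$, with $n\ge4/\rho$, we obtain an operator $S$ and a compact operator $K$ such that
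\[
I\xrightarrow{\tau}S,\qquad\|S-K\|\le\rho/4,\qquad\|U_*K-\overline KV_*\|\le\rho/4 .
\]
Consider the set of unitary operators $V$ with $\|\overline K(V-V_*)\|<\rho/4$. It contains $V_*$. It is strongly open, because $\overline K$ is compact and $V\mapsto V^\dag$ is strongly continuous on the unitary group. Every $V$ in this set satisfies $\|U_*S-\overline SV\|\le\rho$, and hence $I\xrightarrow{3\tau}V$. By Lemma~\ref{lem:track}, $\cW(3\tau)$ contains the product of these open sets over the sectors. Since $\tau$ is arbitrary, (a) follows.
\end{proof}

\subsection{Step four: from approximate to exact controllability}

The last step is a successive approximation, modeled on the proof of the open mapping theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first prove a density statement. \emph{For every $T_0>0$, the propagators of the smooth controls on $[0,T_0]$ that go from $0$ to $a$, are constant near the endpoints, and satisfy $\ell\le\max\{\ell_0,\ell_1\}$, are dense in $\cG(0,a)$.}

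If $\lambda=0$, we move the box to its final position in time $T_0/2$ and then apply Proposition~\ref{prop:open}(c). If $\lambda>0$, we trade length for time, as is done with dilations of $\R^d$ in~\cite{BP1}. By Proposition~\ref{prop:open}(b) and scaling, there is $T_1$, independent of $L$, such that $\cU(c_\kappa L,T_1L^2)$ is dense for the box of length $L$. Fix $L\le\min\{\ell_0,\ell_1\}$ with $T_1L^2<T_0$. Use the remaining time for two fixed smooth monotone motions, from length $\ell_0$ to $L$ and from $L$ to $\ell_1$. Inserting the loops between them proves the statement.

From now on all loops are based at the final box, and $\cG=\cG(a,a)$. This is a topological group. If $\{e_j\}$ is an orthonormal basis, its topology is given by the complete metric
\[
\operatorname{dist}(A,A')=\sum_j2^{-j}\bigl(\|(A-A')e_j\|+\|(A-A')^\dag e_j\|\bigr).
\]
By Lemma~\ref{lem:stab}(b), any neighborhood of $I$ contains the closure of $\cU(\eta,\tau)$ once $\eta$ and $\tau$ are small enough. Using Proposition~\ref{prop:open}(a), we can therefore choose inductively, for $n\ge1$,
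\begin{itemize}
\item numbers $0<\eta_n\le c_\kappa\ell_1/n$ and $0<\tau_n\le2^{-n-1}T$,
\item a nonempty open set $\cO_n\subset\cG$ contained in the closure of $\cU(\eta_n,\tau_n)$,
\item an element $V_n\in\cO_n$,
\end{itemize}
so that the products $Y_n=V_n\cdots V_1$, with $Y_0=I$, satisfy $\operatorname{dist}(Y_n,Y_{n-1})\le2^{-n}$. Let $Y\in\cG$ be their limit, and put $Z_n=YY_n^{-1}$. Then
\begin{equation}\label{eq:tails}
Z_n\to I,\qquad Z_{n+1}^{-1}Z_n=V_{n+1}\in\cO_{n+1}.
\end{equation}
Set $T_0=T-\sum_n\tau_n\ge T/2$.

Let $V\in\cG(0,a)$. We shall choose the propagator $Q_0$ of a control of duration $T_0$ as above, and $U_n\in\cU(\eta_n,\tau_n)$, such that $Q_n=U_n\cdots U_1Q_0$ satisfies
\begin{equation}\label{eq:induction}
Z_{n+1}^{-1}VQ_n^{-1}\in\cO_{n+1}\quad(n\ge0),\qquad\operatorname{dist}(Q_nV^{-1},Z_n^{-1})\le2^{-n}\quad(n\ge1).
\end{equation}
For $n=0$ this is a nonempty open condition on $Q_0$, so it can be met by density. Suppose that $Q_{n-1}$ has been chosen. Since $Z_n^{-1}VQ_{n-1}^{-1}\in\cO_n$, we can take $U_n\in\cU(\eta_n,\tau_n)$ as close to this operator as we wish. Then $Q_nV^{-1}$ is as close as we wish to $Z_n^{-1}$, and $Z_{n+1}^{-1}VQ_n^{-1}$ is as close as we wish to $Z_{n+1}^{-1}Z_n$. As $\cO_{n+1}$ is open, Eq.~\eqref{eq:tails} gives~\eqref{eq:induction}. It follows that $Q_n\to V$ strongly.

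Let $f$ be the concatenation of all these controls, with $f(T)=a$. It is smooth on $[0,T)$, it is continuous at $T$ because $\eta_n\to0$, and it satisfies the bound on $\ell$. The operators $Q_n$ are the values of $U_f(t,0)$ along a sequence $t\uparrow T$. By Proposition~\ref{prop:exist}(ii), $U_f(T,0)=V$. This proves (i).

For (ii), fix $\eta$ so small that loops at the final box satisfy $|f-a|<\epsilon$, and require $\eta_n\le\eta$. In the first stage, move monotonically from $0$ to $a$ in unit time and then run a loop of duration $T_0-1\ge T/2-1$. By Proposition~\ref{prop:open}(b), the resulting propagators are dense as soon as $T$ exceeds a constant that does not depend on $V$. The rest of the proof is unchanged.
\end{proof}

\section{Proving the time threshold for bounded speed}\label{sec:speed}

Fast pushes are no longer available, and we use slow resonant oscillations instead. The averaging below is standard, cf.~\cite{Cha}. The induction that deals with equal spectral gaps is the one used for the potential well in~\cite[Section~2.5]{BCS}. What we need in addition is the joint scaling of duration and speed. In this section all boxes are identified with $\Omega$ by the maps $W_a$, so that all the sets $\cG(a,a')$ become one group $\cG$.

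\begin{lemma}\label{lem:average}
There is a dense subgroup $\cG_0\subset\cG$ with the following property. For every $V\in\cG_0$ there is $C>0$ such that, for every box $\Omega_{a'}$ of length $L$ and every integer $N\ge C$, some regular control from $a'$ to $a'$ satisfies
\[
T\le CNL^2,\qquad|\dot f|\le\frac{C}{NL},\qquad|f-a'|\le\frac{CL}{N},\qquad\|U_f(T,0)-V\|\le\frac CN .
\]
\end{lemma}

\begin{proof}
By scaling, and by shifting $f$, we may assume that $L=1$, $a'=0$ and $\ell=1+\lambda f$. The eigenfunctions of $\Delta$ are $\varphi_j=\sqrt2\sin(j\pi(y+\frac12))$, with eigenvalues $\pi^2j^2$. Hence $\e^{-\ii s_0\Delta}=I$ for $s_0=2/\pi$. For $j\ne k$, integration gives
\begin{equation}\label{eq:mu}
\mu_{jk}:=\langle\varphi_j,\mu\varphi_k\rangle=\frac{8jk}{\pi^2(j^2-k^2)^2}\times\begin{cases}-\delta/2,&j-k\text{ odd},\\ \lambda/4,&j-k\text{ even}.\end{cases}
\end{equation}

Given $n\ge1$ and $z\in\mathbb C$, let $h$ be the $s_0$-periodic function with $h(0)=0$ and $h''(s)=\frac2{s_0}\Re(z\e^{-\ii\pi^2ns})$. For small $\epsilon>0$ define a control by
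\[
f(t(s))=\epsilon h(s),\qquad t(s)=\int_0^s(1+\lambda\epsilon h)^2,\qquad0\le s\le s_0 .
\]
In the time variable $s$, Eq.~\eqref{eq:bilinear} reads $\ii\partial_s\psi=\Delta\psi+\ell^3\ddot f\mu\psi$, and $\ell^3\ddot f=\epsilon h''+O(\epsilon^2)$. The gauge phase~\eqref{eq:gauge} equals $\epsilon h'(0)\mu+O(\epsilon^2)$ at both endpoints. By the Dyson series, the propagator of $f$ is $I-\ii\epsilon K_{n,z}+O(\epsilon^2)$ in operator norm, where
\[
K_{n,z}=\int_0^{s_0}h''(s)\,\e^{\ii s\Delta}\mu\,\e^{-\ii s\Delta}\,\dd s=\sum_{j^2-k^2=n}\mu_{jk}E_{jk}(z)
\]
and $E_{jk}(z)=z\kb{\varphi_j}{\varphi_k}+\bar z\kb{\varphi_k}{\varphi_j}$. Repeating this control $N$ times with $\epsilon=1/N$ gives the required estimates for $V=\e^{-\ii K_{n,z}}$. By concatenation they hold for all finite products of such operators. These products form a group $\cG_0$, since $K_{n,-z}=-K_{n,z}$.

It remains to prove density. Let $\mathfrak g$ be the set of bounded self-adjoint $K$ such that $\e^{-\ii sK}$ lies in the norm closure of $\cG_0$ for all $s\in\R$. By the product and commutator formulas, $\mathfrak g$ is a real vector space closed under $\ii[\cdot,\cdot]$. It contains all $K_{n,z}$. Let $q=1$ if $\delta\ne0$, and $q=2$ if $\delta=0$. We show by induction on $m$ that $E_{mk}(z)\in\mathfrak g$ for all $z$ and all $k<m$ such that $q$ divides $m-k$.

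There is nothing to prove for $m\le q$. For $m>q$ take $n=m^2-(m-q)^2$. The pair $(m,m-q)$ occurs in $K_{n,z}$, with a nonzero coefficient by~\eqref{eq:mu}. For any other pair $(j,k)$ with a nonzero coefficient, $j-k$ is a multiple of $q$ larger than $q$. Then $j^2-(j-q)^2<j^2-k^2=n$, so $j<m$. Subtracting these terms, we get $E_{m,m-q}(z)\in\mathfrak g$. The identity $\ii[E_{m,m-q}(z),E_{m-q,k}(1)]=E_{mk}(\ii z)$, for $k<m-q$, completes the induction.

The closure of $\cG_0$ thus contains the special unitary group of the span of any finite set of eigenfunctions belonging to one sector. Products of these groups are strongly dense in $\cG$, since the determinant can be corrected on an eigenfunction of large index.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:speed}]
(i) By Lemma~\ref{lem:stab}(c) it suffices to use regular controls with $\sup|\dot f|<r$. If $\lambda=0$, we move slowly from $0$ to $a$ and then apply Lemma~\ref{lem:average} with $N\to\infty$.

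Let $\lambda>0$, and choose $0<r'<r$ such that $T'=(\ell_0+\ell_1)/(\lambda r')<T$. For small $L$, shrink the box from length $\ell_0$ to $L$ with $\dot f=-r'$. Since $\ddot f=0$, Eqs.~\eqref{eq:gauge}--\eqref{eq:bilinear} show that the propagator of this motion is
\[
\zeta_L\,\e^{-\ii Lr'\mu}\,\e^{-\ii s_L\Delta}\,\e^{\ii\ell_0r'\mu},\qquad|\zeta_L|=1,\quad s_L>0 .
\]
The group $\e^{-\ii s\Delta}$ is periodic and strongly continuous. Hence these operators converge strongly to some $A_-\in\cG$ along a sequence $L\to0$. In the same way, along a subsequence, the propagators of the expansions from $L$ to $\ell_1$ with $\dot f=r'$ converge strongly to some $A_+\in\cG$.

Let $V\in\cG_0$. Between the two motions insert the control of Lemma~\ref{lem:average} with $N=\lceil L^{-3/2}\rceil$. Its duration and its speed are both $O(L^{1/2})$, and its amplitude is $o(L)$. For small $L$ the resulting control obeys the bounds on $\dot f$ and $\ell$, and its duration tends to $T'$. We keep the final box at rest until time $T$. The propagators then converge strongly to
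\[
\e^{-\ii(T-T')\Delta/\ell_1^2}A_+VA_- .
\]
The operators $A_\pm$ do not depend on $V$, so these limits are dense in $\cG$.

(ii) We have $\ell(t)\ge\ell_0-\lambda rt$ and $\ell(t)\ge\ell_1-\lambda r(T-t)$. Therefore
\[
0<\tfrac12(\ell_0+\ell_1-\lambda rT)\le\ell(t)\le\ell_0+\lambda rT,
\]
and Lemma~\ref{lem:compact} applies.

(iii) Every admissible Lipschitz control satisfies the assumptions of Lemma~\ref{lem:compact} for some integer $N$.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have determined which unitary operators are propagators of a one-dimensional box moved by one scalar control. With continuous motions that are smooth before the final time, all of them occur, in any time, except that symmetric dilations preserve parity. With a speed bound only approximate controllability survives in $L^2$, and its time threshold is $(\ell_0+\ell_1)/(\lambda r)$.

Three questions remain open. Our construction gives no modulus of continuity for the walls at the final time, and we do not know whether H\"older continuous motions suffice for Theorem~\ref{thm:main}. Theorem~\ref{thm:speed} does not decide the critical case $T=T_*$. Finally, steps one and three use the explicit reflections and the spectrum of an interval, so an extension to the higher-dimensional moving domains of~\cite{DJT} would need new arguments.

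\end{document}
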